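\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Remark}[Lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{The Max-Domain of Attraction of Cox Extremal Processes:\\ a Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dirrler, Schlather and Strokorb that Cox extremal processes are attracted to mixed moving maxima processes. The rescaled maxima and their limit are built from one Poisson process, so that a single first moment formula yields both sample-continuity and functional convergence. No tightness argument is needed, and an explicit error bound comes with the proof.
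\end{abstract}

{\small
\noindent\textit{Keywords}: coupling; Cox extremal process; max-domain of attraction; mixed moving maxima\\
\noindent\textit{2020 MSC}: Primary 60G70, 60G55; Secondary 60F17, 60G60}

\section{Introduction}\label{sec:intro}

Max-stable random fields, such as the storm models of \citet{smith1990} and \citet{schlather2002}, are the standard description of annual maxima of spatial data. A model for the individual observations is compatible with such a description if it belongs to the corresponding max-domain of attraction (MDA). For continuous processes the MDA has been characterized by \citet{dehaanlin2001}, but membership has to be checked model by model.

\citet{dss2016} proposed Cox extremal processes for this purpose. These are storm models in which the storm centres have a random spatial intensity. The main result of that paper, its Theorem~7, places them in the MDA of a mixed moving maxima process, with weak convergence in $C(\R^d)$. The proof has three parts. Sample-continuity is derived from a covering argument that bounds the field away from zero. The finite-dimensional distributions are handled by Laplace transforms and a multivariate MDA criterion from \citet{resnick2008}. Finally, tightness is obtained from the modulus of continuity. We are not aware of another proof, and \citet{ds2020} follow the same route for a related model.

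The aim of this note is to replace all three parts by one computation. We move the random intensity out of the point process and into the severities of the storms. The rescaled maximum of $n$ copies and its limit then consist of the \emph{same} storms, weighted by an average of $n$ intensity processes and by their mean, respectively. The difference of the two fields is dominated by a third storm field, whose weight is the error in the law of large numbers. It only remains to count the storms above a given level.

The individual devices are known. Exchanging a density for a factor in the spectral functions is a standard change of representation, see \citet[Proposition~2.1]{osz2013}. Comparing max-stable variables through a common Poisson process underlies the extremal integrals of \citet{dehaan1984} and \citet{stoevtaqqu2005}, and is used for Wasserstein bounds by \citet[Theorem~3.3]{hashorva2025}. Our continuity argument is the truncation argument of \citet[Lemma~2.1 and Proposition~2.5]{dombry2012}, see also \citet[Proposition~13]{ksdh2009}. \citet{dss2016} already observe that the rescaled maximum is a Cox extremal process with averaged intensity. Their tightness proof also bounds a difference of suprema storm by storm, in order to compare two locations. Our contribution is to compare two \emph{intensities} in this way, which gives the limit directly.

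Section~\ref{sec:model} recalls the model and states two lemmas and the theorem. Section~\ref{sec:discussion} reviews what the argument uses. The proofs, and the textbook facts on which they rest, are given in Appendix~\ref{sec:appendix}.

\section{Model specification}\label{sec:model}

We work with the model of \citet{dss2016} and largely keep its notation. The space $C(\R^d)$ carries the topology of locally uniform convergence, and $B_r(o)$ is the closed ball of radius $r$ around the origin $o$.

\medskip
\textbf{Reminder on Cox processes.} We write $PP(\lambda)$ for the law of the Poisson process with directing measure $\lambda$. For a random measure $\Lambda$, the notation $N\sim CP(\Lambda)$ means that $N$ has conditional law $PP(\Lambda)$ given $\Lambda$.

\medskip
\textbf{Definition of Cox extremal processes.} The \emph{storm process} $X$ is a non-negative sample-continuous random field on $\R^d$ with law $\P_X$, such that
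\begin{align}
&I_K:=\E_X\int_{\R^d}\sup_{t\in K}X(t-s)\,\d s<\infty\quad\text{for all compact }K\subset\R^d,\label{eq:int}\\
&\P_X\big(X>0\text{ on }B_r(o)\big)>0\quad\text{for some }r>0.\label{eq:supp}
\end{align}
The \emph{intensity process} $\Psi$ is a sample-continuous, stationary and almost surely strictly positive random field on $\R^d$ with
\begin{align}\label{eq:mean}
c_\Psi:=\E\Psi(o)<\infty.
\end{align}
Fix scaling constants $\mu_Y,\mu_Z>0$. On $\mathbb{S}=\R^d\times(0,\infty)\times C(\R^d)$ consider the measure
\begin{align*}
\d\nu(s,u,X)=\mu_Y^{-1}\,\d s\,u^{-2}\d u\,\d\P_X,
\end{align*}
and let $\phi\nu$ denote the measure with density $(s,u,X)\mapsto\phi(s)$ with respect to $\nu$. The \emph{Cox extremal process} with intensity process $\Psi$ is
\begin{align}\label{eq:Y}
Y(t)=\bigvee_{(s,u,X)\in N}uX(t-s),\quad t\in\R^d,\qquad\text{where }N\sim CP(\Psi\nu).
\end{align}
The \emph{mixed moving maxima process} $Z$ is given by the same formula with a Poisson process directed by $\mu_Z^{-1}\d s\,u^{-2}\d u\,\d\P_X$. In other words, $Z$ is the Cox extremal process with the constant intensity process $\mu_Y/\mu_Z$. It is max-stable with $\P(Z(t)\le z)=\exp(-I_{\{o\}}/(\mu_Zz))$ for $z>0$, and $I_{\{o\}}=\E_X\int X(s)\,\d s$ is positive by \eqref{eq:supp}.

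\subsection{Properties of Cox extremal processes}\label{sec:props}

\textbf{Coupling, Continuity and Max-Domain of Attraction.} Fix one Poisson process $\Pi=\sum_{i=1}^\infty\delta_{(s_i,u_i,X_i)}\sim PP(\nu)$. A \emph{weight} is a non-negative sample-continuous random field $\Phi$ on $\R^d$ that is independent of $\Pi$. Constants are allowed. For each weight we put
\begin{align}\label{eq:M}
M_\Phi(t)=\bigvee_{i=1}^\infty\Phi(s_i)\,u_iX_i(t-s_i),\qquad t\in\R^d.
\end{align}
The first lemma shows that weighting the storms has the same effect as changing their intensity.

\begin{Lemma}[Representation]\label{lemma:rep}
If the weight $\Phi$ is strictly positive, then $\sum_{i=1}^\infty\delta_{(s_i,\Phi(s_i)u_i,X_i)}\sim CP(\Phi\nu)$. Thus $M_\Phi$ is a Cox extremal process with intensity process $\Phi$.
\end{Lemma}

The second lemma contains the only estimate that we need.

\begin{Lemma}[Size and Sample-Continuity]\label{lemma:size}
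Let $\Phi$ be a weight with $\E\Phi(s)=m<\infty$ for all $s\in\R^d$. Then $M_\Phi$ is almost surely finite and continuous on $\R^d$, and for compact $K\subset\R^d$ and $\varepsilon>0$
\begin{align}\label{eq:size}
\P\Big(\sup_{t\in K}M_\Phi(t)>\varepsilon\Big)\le\frac{m\,I_K}{\mu_Y\,\varepsilon}.
\end{align}
\end{Lemma}

Let $\Psi_1,\Psi_2,\dots$ be i.i.d.\ copies of $\Psi$, independent of $\Pi$, and set
\begin{align*}
\overline\Psi_n=n^{-1}\sum_{j=1}^n\Psi_j,\qquad m_n=\E\big|\overline\Psi_n(o)-c_\Psi\big|.
\end{align*}
Applying Lemma~\ref{lemma:size} to the weight $|\overline\Psi_n-c_\Psi|$ leads to the main result. Apart from its last sentence, it is Theorem~7 of \citet{dss2016}. There the convergence is stated for $\mu_Y=c_\Psi I_{\{o\}}$, the choice that makes the margins of $Z$ standard Fr\'echet.

\begin{Theorem}[Max-Domain of Attraction]\label{thm:main}
Let $X$ and $\Psi$ be as above, satisfying \eqref{eq:int}--\eqref{eq:mean}. Then $Y$ and $Z$ are almost surely bounded on compact sets and sample-continuous, and $Y$ belongs to the MDA of $Z$. If $\mu_Z=\mu_Y/c_\Psi$ and $Y_1,Y_2,\dots$ are i.i.d.\ copies of $Y$, then
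\begin{align*}
n^{-1}\bigvee_{j=1}^nY_j\rightarrow Z\qquad\text{weakly in }C(\R^d).
\end{align*}
Moreover, the two sides have the laws of $M_{\overline\Psi_n}$ and $M_{c_\Psi}$, respectively, and for compact $K\subset\R^d$ and $\varepsilon>0$
\begin{align}\label{eq:bound}
\P\Big(\sup_{t\in K}\big|M_{\overline\Psi_n}(t)-M_{c_\Psi}(t)\big|>\varepsilon\Big)\le\frac{m_n\,I_K}{\mu_Y\,\varepsilon}\rightarrow0.
\end{align}
\end{Theorem}

\textbf{Log Gaussian intensity processes.} For inference, \citet{dss2016} take $\Psi=\exp(W)$, where $W$ is a stationary Gaussian field with variance $\sigma^2$. Then $\Psi(o)$ has variance $c_\Psi^2(e^{\sigma^2}-1)$, so the Cauchy--Schwarz inequality gives $m_n\le c_\Psi\sqrt{(e^{\sigma^2}-1)/n}$. Hence \eqref{eq:bound} provides the rate $n^{-1/2}$, whatever the correlation function of $W$ is.

\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses the mapping and superposition theorems for Poisson processes, Markov's inequality and the law of large numbers for real random variables. Since the coupled fields converge in probability, the limit does not have to be identified from finite-dimensional distributions, and no compactness criterion is required. The intensity processes enter \eqref{eq:bound} only through their values at one point. In particular, no uniform law of large numbers and no moment condition on $\sup_{s\in K}\Psi(s)$ is involved.

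The argument also shows that two of the assumptions can be weakened. Condition \eqref{eq:supp} drives the covering argument in the original proof, whereas here it only excludes the trivial case $Z\equiv0$. Stationarity is used only to know that the law of $\Psi(s)$ is the same for all $s$.

\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Preliminaries on point processes}\label{sec:prelim}

A $\sigma$-finite measure $\lambda$ on a measurable space directs a Poisson process $N$. Its law is unique, its points may be enumerated measurably, and $\E N(A)=\lambda(A)$. We use two further facts, see \citet[Chapters~3 and~5]{lastpenrose2017}.
\begin{itemize}
\item \emph{Superposition.} The sum of independent Poisson processes directed by $\lambda_1,\dots,\lambda_n$ has law $PP(\lambda_1+\dots+\lambda_n)$.
\item \emph{Mapping.} If $N\sim PP(\lambda)$ and $T$ is measurable, the image of $N$ under $T$ has law $PP(\lambda\circ T^{-1})$.
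\end{itemize}
The maps $(\phi,s)\mapsto\phi(s)$ and $(X,s)\mapsto\sup_{t\in K}X(t-s)$, with $K$ compact, are continuous on $C(\R^d)\times\R^d$, so all integrands below are measurable. The Borel $\sigma$-field of $C(\R^d)$ is generated by the evaluation maps, and its topology is induced by the metric
\begin{align}\label{eq:metric}
\rho(f,g)=\sum_{k=1}^\infty2^{-k}\min\Big(1,\sup_{t\in B_k(o)}|f(t)-g(t)|\Big).
\end{align}

\subsection{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lemma:rep}]
Condition on $\Phi=\phi$. For fixed $s$, the substitution $v=\phi(s)u$ turns $u^{-2}\d u$ into $\phi(s)v^{-2}\d v$. Hence the map $(s,u,X)\mapsto(s,\phi(s)u,X)$ sends $\nu$ to $\phi\nu$, and the mapping theorem applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:size}]
Let $L_{K,\varepsilon}$ be the number of storms in \eqref{eq:M} that exceed $\varepsilon$ somewhere on $K$. Since $\int_0^\infty\ind_{\{ua>\varepsilon\}}u^{-2}\d u=a/\varepsilon$ for $a\ge0$, conditioning on $\Phi$ and Tonelli's theorem give
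\begin{align*}
\E L_{K,\varepsilon}=\frac{1}{\mu_Y\,\varepsilon}\,\E_\Phi\E_X\int_{\R^d}\Phi(s)\sup_{t\in K}X(t-s)\,\d s=\frac{m\,I_K}{\mu_Y\,\varepsilon}<\infty.
\end{align*}
The event in \eqref{eq:size} is $\{L_{K,\varepsilon}\ge1\}$, so \eqref{eq:size} follows from Markov's inequality.

Almost surely, $L_{K,\varepsilon}$ is finite for all $K=B_k(o)$ and $\varepsilon=1/l$ with $k,l\in\N$. On such a ball, $M_\Phi\vee\varepsilon$ is then a maximum of finitely many continuous functions, and $M_\Phi\le M_\Phi\vee\varepsilon\le M_\Phi+\varepsilon$. So $M_\Phi$ is finite and a locally uniform limit of continuous functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Psi$ independent of $\Pi$. By Lemma~\ref{lemma:rep} we may construct $Y$ as $M_\Psi$ and $Z$ as $M_{\mu_Y/\mu_Z}$. By Lemma~\ref{lemma:size} both are sample-continuous, and hence bounded on compact sets. (This holds for any construction, because the finiteness of the counts $L_{K,\varepsilon}$ depends only on the point process in \eqref{eq:Y}.) A change of $\mu_Z$ only multiplies $Z$ by a positive constant, so we may assume $\mu_Z=\mu_Y/c_\Psi$, that is, $Z=M_{c_\Psi}$.

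Let $Y_j$ have intensity process $\Psi_j$. Given $\Psi_1,\dots,\Psi_n$, the point processes behind $Y_1,\dots,Y_n$ are independent Poisson processes, and their sum has law $PP(n\overline\Psi_n\nu)$. Therefore, by Lemma~\ref{lemma:rep},
\begin{align}\label{eq:law}
n^{-1}\bigvee_{j=1}^nY_j\stackrel{d}{=}n^{-1}M_{n\overline\Psi_n}=M_{\overline\Psi_n}.
\end{align}
Put $\Delta_n=|\overline\Psi_n-c_\Psi|$. Inserting $\overline\Psi_n\le c_\Psi+\Delta_n$ and $c_\Psi\le\overline\Psi_n+\Delta_n$ into \eqref{eq:M} yields
\begin{align*}
\big|M_{\overline\Psi_n}(t)-M_{c_\Psi}(t)\big|\le M_{\Delta_n}(t),\qquad t\in\R^d.
\end{align*}
By stationarity, $\E\Delta_n(s)=m_n$ for all $s$, so Lemma~\ref{lemma:size} gives the inequality in \eqref{eq:bound}. As $\overline\Psi_n(o)$ is non-negative with mean $c_\Psi$, the law of large numbers and bounded convergence show that
\begin{align*}
m_n=2\,\E\big(c_\Psi-\overline\Psi_n(o)\big)_+\rightarrow0.
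\end{align*}
Thus $M_{\overline\Psi_n}\to Z$ in probability for the metric \eqref{eq:metric}, and hence weakly in $C(\R^d)$. Together with \eqref{eq:law}, this is the assertion.
\end{proof}

\end{document}
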